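\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\mB{\mathbf B}
\newcommand\mC{\mathbf C}
\newcommand\mU{\mathbf U}
\newcommand\relu{\mathrm{relu}}
\newcommand\clip{\mathrm{clip}}
\newcommand\sig{\mathrm{sigmoid}}
\newcommand\pos{\mathrm{pos}}
\newcommand\ad{\mathrm{ad}}

\title{One Weight per Wavelet:\\ Sharp Image Representation Guarantees for the Deep Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep decoder of Heckel and Hand is an untrained network built from bilinear upsampling, pixel-wise linear maps, and ReLUs. In experiments it approximates an image about as well as a wavelet expansion with the same number of parameters. This observation underlies its use for compression and inverse problems, but has lacked a proof. In this paper, we prove it for every image, with the best possible constant. At any bounded compression factor, a large deep decoder with $N$ parameters and a suitably sized input generates every combination of $(1-o(1))N$ compactly supported wavelets, whatever their positions and scales. The representation is exact before the output sigmoid. More generally, for images of size polynomial in the number of channels $k$, the sharp threshold is $k^2\log_4 k$ wavelets, and further depth does not raise it. The decoder can also do much better than wavelets: on high-resolution piecewise $C^\alpha$ images with $C^\alpha$ edges its mean squared error is $O(N^{-\alpha})$, while orthonormal wavelets cannot improve on $N^{-1}$. Finally, we show that learned convolutions save at most a constant factor in the number of channels, and obtain denoising guarantees that make no assumption about the range of the network.
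\end{abstract}

\section{Introduction}

Compression, denoising, and recovery from few measurements all rest on an image model with few parameters. For sparse wavelet expansions, approximation theory tells us which images the model captures. Heckel and Hand~\cite{HH19} proposed a neural alternative, the deep decoder. Like the deep image prior~\cite{UVL18}, it is fitted to a single image. Unlike the deep image prior, it has fewer parameters than the image has pixels.

Their central finding is experimental: at compression factors of about $8$ and $32$, a decoder with $N$ parameters is roughly as accurate as the $N$ largest wavelet coefficients. They also prove that a one-layer decoder absorbs little noise, and explain denoising by combining this with the experiment. Later recovery guarantees for under-parameterized decoders~\cite{Hec19,JH19} have the same structure. They apply to images in or near the range of the network, and leave open which images those are.

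There are reasons to doubt that the comparison with wavelets holds in general. A wavelet approximation places its $N$ terms anywhere and is not charged for their positions. The decoder shares each weight among all pixels and has fewer than $\sqrt N$ channels. Only two of its ReLU layers act at full resolution, and the output of each earlier layer is blurred by upsampling.

In this paper, we show that the comparison nevertheless holds, for every image and with asymptotically one weight per wavelet. We make four contributions.

\begin{itemize}
\item \emph{The decoder contains the wavelet model.} With $k$ channels it generates all combinations of $(1-\epsilon)k^2\log_4k$ wavelets. At a bounded compression factor, and with an input of about $k$ pixels, $k^2\log_4k$ is asymptotically its total number of parameters.
\item \emph{The threshold is sharp.} With $(1+\epsilon)k^2\log_4k$ wavelets the statement fails, however many layers the decoder has.
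\item \emph{The decoder is better than wavelets at edges.} For piecewise smooth images, its rate of approximation improves with the smoothness of the edges. The wavelet rate does not. Both approximation results yield denoising guarantees.
\item \emph{Learned convolutions are not needed.} A convolutional generator with one ReLU layer per scale is reproduced exactly by a deep decoder that is wider by a constant factor.
\end{itemize}

Section~\ref{sec:concise} states the approximation results, and Section~\ref{sec:decoder} gives the precise architecture and the general theorem behind them. Section~\ref{sec:denoise} treats denoising and Section~\ref{sec:related} related work. Section~\ref{sec:discussion} explains the construction and its limitations. All proofs are in the appendix.

\section{Concise image representations: the decoder versus wavelets}
\label{sec:concise}

Consider a deep decoder with $k$ channels, $n_0\le k$ input pixels, $n$ output pixels, and parameters $\mC\in\R^N$, as defined in Section~\ref{sec:decoder}. Its output is $G(\mC)=\sig(F(\mC))\in\R^n$. We give results for both $F$ and $G$. Put
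\[
s_k=k^2\log_4k .
\]
By a \emph{wavelet basis} we mean the periodized separable basis generated by a fixed two-channel perfect reconstruction filter bank with finite filters. Examples are the Haar and Daubechies bases and the biorthogonal 9/7 basis. Let $e_s(x)$ be the $\ell_2$ distance from an image $x$ to the set of combinations of at most $s$ basis elements. Let $\clip$ denote entrywise projection onto $[0,1]$.

\begin{theorem}\label{thm:wavelet}
Fix a wavelet basis, $A\ge2$, and $\epsilon\in(0,1)$. For all sufficiently large $k$, every deep decoder with $k^2\le n\le k^A$ has the following property. Let $E$ be the span of any set of at most $(1-\epsilon)s_k$ basis elements, and let $\mathcal K\subset E$ be compact. Then there are continuous maps $\mC,\mC'\colon\mathcal K\to\R^N$ such that, for all $y\in\mathcal K$,
\[
F(\mC(y))=y,\qquad \|G(\mC'(y))-\clip(y)\|_2\le n^{-10}.
\]
\end{theorem}

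The exponent $10$ can be replaced by any constant. In the regime of bounded compression factors, we obtain the comparison observed in~\cite{HH19}.

\begin{corollary}\label{cor:par}
Fix a wavelet basis, $\rho\ge1$, and $\epsilon\in(0,1)$. Suppose that $k$ is sufficiently large, $k/4<n_0\le k$, and $1\le n/N\le\rho$. Then every image $x\in[0,1]^n$ satisfies
\[
\inf_{\mC}\|G(\mC)-x\|_2\le e_{(1-\epsilon)N}(x)+n^{-10}.
\]
The same holds for $F$, for every $x\in\R^n$ and without the term $n^{-10}$.
\end{corollary}

Parameter counts need care, because several rounded coefficients can be packed into the digits of one real weight. Exactness rules this out, and so does continuity. Under either requirement, Theorem~\ref{thm:wavelet} cannot be improved.

\begin{theorem}\label{thm:converse}
Fix a wavelet basis and $\epsilon\in(0,1)$. For all sufficiently large $k$ and every deep decoder with $n\ge3s_k$, there are $\lceil(1+\epsilon)s_k\rceil$ basis elements whose span $E$ has the following properties.
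\begin{itemize}
\item[(a)] Almost every $y\in E$ lies outside the closure of the range of $F$.
\item[(b)] For every continuous map $y\mapsto\mC(y)$ on $\{y\in E:\|y\|_\infty\le\frac12\}$, there is a $y$ with
$\|G(\mC(y))-(\frac12+y)\|_\infty\ge\frac12$.
\end{itemize}
\end{theorem}

The error in (b) is the one achieved by always returning a gray image. Together, the two theorems also determine the cost of stronger compression. Let $k/4<n_0\le k$ and $s=n^\theta$ with $0<\theta<1$. At the threshold $s_k\approx s$ we have $n=k^{2/\theta+o(1)}$, so the decoder has $(2/\theta-1+o(1))\log_4k$ layers. It therefore uses $2/\theta-1+o(1)$ parameters per wavelet.

The reverse comparison fails: wavelets cannot match the decoder. Fix $\alpha>1$ and $M\ge2$. Call $x$ an \emph{$(\alpha,M)$-cartoon} if it consists of the samples, on the pixel grid in $[0,1)^2$, of
\[
f_1\,1_{\{\varphi\ge0\}}+f_2\,1_{\{\varphi<0\}} .
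\]
Here $f_1,f_2,\varphi$ have H\"older $C^\alpha([0,1]^2)$ norm at most $M$, the functions $f_1,f_2$ take values in $[0,1]$, and $\{|\varphi|\le\gamma\}$ has area at most $M\gamma$ for all $\gamma>0$. The last condition holds for some $M$ whenever $\nabla\varphi$ does not vanish on the edge $\{\varphi=0\}$.

\begin{theorem}\label{thm:cartoon}
Fix $\alpha$, $M$, and $A$. For sufficiently large $k$ and $k^2\le n\le k^A$, uniformly over $(\alpha,M)$-cartoons $x$,
\[
\inf_{\mC}\tfrac1n\|G(\mC)-x\|_2^2=O\big(N^{-\alpha}+n^{-1/2}\big).
\]
In contrast, for every orthonormal wavelet basis and every $N\le\sqrt n/8$, some $(\alpha,M)$-cartoon has $\frac1n e_N(x)^2\ge1/(128N)$.
\end{theorem}

The term $n^{-1/2}$ comes from the pixels that touch the edge, and does not affect the rate when $n\ge N^{2\alpha}$. For comparison, curvelets achieve $N^{-2}\log^3N$ for $\alpha=2$ in the continuum~\cite{CD04}.

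\section{The deep decoder and sparse pyramids}
\label{sec:decoder}

Let $V_i=(\Z/\ell_i\Z)^2$, for $0\le i\le J$, be grids with sides $\ell_i=2^i\ell_0$ and $n_i=\ell_i^2$ nodes, where $\ell_0\ge8$ is a power of two. We call $i$ the \emph{level} and put $n=n_J$. Bilinear upsampling $\mU$ applies, along each axis, the map
\[
f\mapsto \tilde f,\qquad
\tilde f(2u)=\tfrac34f(u)+\tfrac14f(u-1),\qquad
\tilde f(2u+1)=\tfrac34f(u)+\tfrac14f(u+1).
\]
This is the kernel of the original architecture (see~\cite[Sec.~2]{Hec19}), with periodic boundary conditions. The decoder has $d=J+1$ layers,
\[
\mB_{i+1}=\mathrm{cn}(\relu(\mU_i\mB_i\mC_i)),\quad 0\le i<d,\qquad F(\mC)=\mB_d\mC_d .
\]
Here $\mU_i=\mU$, except that $\mU_{d-1}$ is the identity. The weights are $\mC_i\in\R^{k\times k}$ for $i<d$, and $\mC_d\in\R^k$. The normalization $\mathrm{cn}$ sends a channel $z$ to $\gamma(z-\mathrm{mean}(z))/\sqrt{\mathrm{var}(z)+\epsilon_0}+\beta$, where $\epsilon_0>0$ is fixed and each channel has its own parameters $\gamma,\beta$. We include these in $\mC$, so that
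\[
N=dk^2+2dk+k,\qquad d=1+\log_4(n/n_0).
\]
All parameters are counted, whether or not they are zero. Throughout, we assume that the fixed input $\mB_0\in\R^{n_0\times k}$ has rank $n_0$. This holds almost surely if $n_0\le k$ and the entries are independent and uniform. We treat grayscale images to keep the notation light.

\subsection{Sparse pyramids}

A \emph{transposed convolution} with $\kappa$ channels and radius $r\ge1$ maps a field $a\colon V_{j-1}\to\R^\kappa$ to
\[
(\mathcal H_ja)(v)=\sum_{u\in\Z^2}H_j(v-2u)\,a(u),\qquad v\in V_j,
\]
where the matrices $H_j(z)\in\R^{\kappa\times\kappa}$ vanish for $\|z\|_\infty>r$. A \emph{pyramid} turns coefficient fields $c_j\colon V_j\to\R^\kappa$ into
\begin{equation}\label{eq:pyramid}
a_0=c_0,\qquad a_j=\mathcal H_ja_{j-1}+c_j,\quad 1\le j\le J.
\end{equation}
The \emph{support} of $c$ is the set of triples (level, node, channel), with level at least one, at which $c$ is nonzero. Wavelet synthesis, Laplacian pyramids, and piecewise polynomials on quadtree partitions are all pyramids. Theorem~\ref{thm:wavelet} and the upper bound in Theorem~\ref{thm:cartoon} follow from the next result.

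\begin{theorem}\label{thm:pyramid}
Fix $A,\kappa,r,D_0$, and $\epsilon\in(0,1)$. The following holds for all sufficiently large $k$ and every deep decoder with $k^2\le n\le k^A$. Take any pyramid with $\kappa$ channels and radius $r$, and any compact set $\mathcal K$ of coefficients whose supports lie in a common set of size at most $(1-\epsilon)s_k$. Let $\Phi\colon\R^\kappa\to\R$ be a ReLU network with at most $D_0$ hidden layers and width at most $\sqrt k$. Then there is a continuous map $\mC\colon\mathcal K\to\R^N$ with
\[
F(\mC(c))(v)=\Phi(a_J(v))\qquad\text{for all }c\in\mathcal K\text{ and }v\in V_J.
\]
\end{theorem}

\subsection{Are convolutions needed?}

Heckel and Hand ask whether learned spatial filters would give more concise representations, and find experimentally that the difference is small~\cite[Sec.~3.1]{HH19}. The possible gain is indeed bounded, independently of depth and resolution.

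\begin{proposition}\label{prop:conv}
Let $a_0\colon V_0\to\R^\kappa$ be arbitrary, and let $a_j=\relu(\mathcal H_ja_{j-1}+b_j)$ for $1\le j\le J$, where $J\ge1$, $b_j\in\R^\kappa$, and the $\mathcal H_j$ have radius $r$. If $k\ge256r^2\kappa+65$, then every pixel-wise affine function of $a_J$ lies in the range of $F$.
\end{proposition}

This covers layers that upsample and then convolve, since their composition is a transposed convolution.

\section{Denoising with the deep decoder}
\label{sec:denoise}

Suppose we observe $y=x+\eta$, with $x\in[0,1]^n$ and $\eta\sim\mathcal N(0,\sigma^2I)$, and fit the decoder with the loss $\mathcal L(\mC)=\|G(\mC)-y\|_2^2$. A standard counting argument reduces denoising to approximation.

\begin{proposition}\label{prop:denoise}
Let $n\ge k^2$. With probability at least $1-1/n$, all $\hat\mC,\mC$ with $\mathcal L(\hat\mC)\le\mathcal L(\mC)$ satisfy
\[
\|G(\hat\mC)-x\|_2\le\|G(\mC)-x\|_2+c_0\,\sigma\sqrt N\log n+3,
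\]
where $c_0$ is a numerical constant.
\end{proposition}

Our theorems control the first term on the right. Let $k$ be large and $k^2\le n\le k^A$, and suppose that $\hat\mC$ fits the data at least as well as the weights we construct. A global minimizer does so, and no early stopping is involved. For every image, with $s=(1-\epsilon)s_k$, Theorem~\ref{thm:wavelet} gives
\[
\|G(\hat\mC)-x\|_2\le e_s(x)+O(\sigma\sqrt s\log n+1).
\]
This has the form of the oracle inequality for wavelet thresholding~\cite{DJ94}, with an additional factor $\sqrt{\log n}$ in the noise term.

For cartoons, put $\nu=\sigma^2\log^2(n)/n$. Whenever $N\asymp\nu^{-1/(\alpha+1)}$ is in the permitted range, Theorem~\ref{thm:cartoon} gives a mean squared error of $O(\nu^{\alpha/(\alpha+1)}+n^{-1/2})$. Up to logarithms, the first term is the minimax rate for $C^\alpha$ images that have no edges at all~\cite{KT93}.

\section{Related work}
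\label{sec:related}

The closest earlier result is due to Heckel~\cite[Prop.~1]{Hec19}. It represents a one-dimensional piecewise linear signal with $s$ pieces by a decoder with few nonzero weights. The construction spends one channel per piece, so the decoder has of order $ds^2$ parameters in total. The survey~\cite{SHR22} reports the comparison with wavelets as an empirical fact. Heckel and Soltanolkotabi~\cite{HS20} prove denoising guarantees for gradient descent, but in a different regime, namely over-parameterized two-layer generators and smooth signals.

For networks that take the coordinates of a point as input, much more is known. B\"olcskei et al.~\cite{BGKP19} transfer approximation rates from wavelets and other affine systems to sparsely connected networks. Petersen and Voigtlaender~\cite{PV18} obtain optimal rates for piecewise smooth functions. These results count nonzero weights. Daubechies et al.~\cite{DDF22} count all weights, and show that ReLU networks contain univariate free-knot linear splines at a constant factor in the number of parameters. Siegel~\cite{Sie23} and Yang~\cite{Yan25} obtain optimal Besov rates by packing quantized coefficients into weights. All of these bounds hold up to constant or logarithmic factors. They also let every layer act at full resolution, which the decoder cannot do.

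Several of our tools are borrowed. Storing of order $k^2$ numbers in a few layers of width $k$ is a known memorization technique~\cite{Hua03,YSJ19}. Digit extraction goes back to~\cite{BMM98}, and is combined with block lookup in~\cite{VYS22,YY26}. We use these ideas, together with Bene\v s routing~\cite{Ben65}, only to store \emph{positions}. That upsampling reveals pixel positions to a generator was noted in~\cite{Kar21}. The Borsuk--Ulam argument follows~\cite{DHM89}, and Proposition~\ref{prop:denoise} uses the counting method of~\cite{BHLM19}. The main new ingredient is the way the real coefficients are stored, which we describe next.

\section{Discussion on what makes the representation concise}
\label{sec:discussion}

\subsection{The origin of $\log_4k$}

A node that lies $h$ levels above a given scale has $4^h$ descendants at that scale, and can pass them $k$ numbers. If the active wavelets are clustered, the layers with $4^h\gg k$ can therefore contribute little. This leaves about $\log_4k$ useful layers with $k^2$ weights each, which is the content of Theorem~\ref{thm:converse}. The construction spreads the coefficients of each scale evenly over almost all of these layers.

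\subsection{Using almost every weight}

A $k\times k$ matrix stores $k^2$ numbers if its inputs act as addresses and its outputs as data. The outputs of one layer are the inputs of the next, so dividing the channels between the two roles would lose a constant factor. We let almost every channel play both roles. At each node, a few channels carry coefficients, and one channel carries a much larger value that serves as the address for the next layer.

Upsampling mixes the addresses of neighboring nodes. However, a node receives weight $9/16$ from its parent and only $7/16$ from all other nodes together. The linear systems that determine the weights are therefore diagonally dominant, and can be solved exactly. A small fraction of the channels keeps track of where each coefficient belongs.

\subsection{Limitations}

Our results concern the range of the decoder, and do not show that gradient methods find the weights. They are asymptotic, and the widths they require are far beyond those used in practice. We also assume periodic boundaries and $n_0\le k$, whereas the compression experiments in~\cite{HH19} have $n_0=2k$ and $n_0=4k$.

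\newpage
\section*{Appendix}
\appendix

\section{Undoing the blur, and proof of Proposition~\ref{prop:conv}}
\label{app:tools}

A node $v\in V_i$, $i\ge1$, has \emph{parent} $\pi v=\lfloor v/2\rfloor$ and \emph{position} $\pos(v)=v\bmod2\in\{0,1\}^2$. Its \emph{stencil} consists of the four nodes that enter $(\mU f)(v)$. Their weights are $9/16$, for the parent, and $3/16$, $3/16$, $1/16$. Distances are measured in the periodic maximum norm. A set is \emph{separated} if its distinct nodes have distance at least $8$. The $64$ residue classes modulo $8$, which we call \emph{classes}, are separated. We write $[m]=\{1,\dots,m\}$.

\paragraph{Plain networks.}
A plain network has an input $h_0\colon V_0\to\R^w$ and computes
\begin{equation}\label{eq:plain}
h_i(v)=\relu\big(W_i(\mU h_{i-1})(v)+b_i\big),\quad 1\le i\le J,
\end{equation}
with output $W_{d+1}\relu(W_dh_J(v)+b_d)+b_{d+1}$.

If $w\le k-1$, this output is in the range of $F$. Indeed, one constant channel supplies the biases, and a right inverse of $\mB_0$ lets us prescribe $\mB_0\mC_0$ arbitrarily. The choice $\gamma=\sqrt{\mathrm{var}(z)+\epsilon_0}$, $\beta=\mathrm{mean}(z)$ makes each normalization act as the identity. The resulting $\mC$ is continuous in the input, weights, and biases.

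Conversely, $F(\mC)$ is always the output of a plain network with $w=k$ and $h_0=\mB_0$. To see this, absorb each normalization into the following affine map. The resulting weights and biases are continuous in $\mC$.

\begin{lemma}\label{lem:gate}
For a separated set $S\subset V_i$, $i\ge1$, define the field $\phi_S=\frac{64}{25}\mU^T1_S$ on $V_{i-1}$. Then $\mU\phi_S$ equals $1$ on $S$, is at most $9/10$ outside $S$, and vanishes at distance at least $4$ from $S$. Moreover, $\frac{25}4\phi_S$ takes values in $\{0,1,3,9\}$ and is supported on the stencils of the nodes of $S$.
\end{lemma}

\begin{proof}
In one dimension, $\mU\mU^T$ has diagonal entries $10/16$. Its other entries lie in $[0,9/16]$ and vanish at distance greater than $3$. The two-dimensional matrix is its tensor square. Each node is within distance $3$ of at most one node of $S$, which gives the claims about $\mU\phi_S$. The last claim holds because the stencils of the nodes of $S$ are disjoint.
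\end{proof}

\paragraph{Stencil networks.}
A stencil network of width $w$ has \emph{states} $z_i\colon V_i\to\R^w$, with $z_0$ arbitrary. For $i\ge1$, the state $z_i(v)$ is the ReLU of an affine function of the four states in the stencil of $v$. This function may depend on $i$ and $\pos(v)$. In particular, a node can copy values from its parent, storing a signed value as its positive and negative parts.

\begin{lemma}\label{lem:stencil}
A stencil network of width $w$ can be run in $64(w+1)$ channels of a plain network, in such a way that $z_i(v)$ is a linear function of $h_i(v)$, the same for all $v$. This remains true if the affine maps take linear functions of $(\mU h_{i-1})(v)$ as additional inputs.
\end{lemma}

\begin{proof}
For each class $\chi$ we maintain the channels $1_\chi$ and $z_i1_\chi$. Summing over $\chi$ recovers $z_i$.

Suppose these channels are present at level $i-1$, and fix a class $\chi\subset V_i$. The field $\phi_\chi$ is $4$-periodic, hence a linear combination of the class indicators at level $i-1$. Since $\mU$ commutes with linear combinations of channels, $\mU\phi_\chi$ is available inside the ReLU in~\eqref{eq:plain}. By Lemma~\ref{lem:gate}, $1_\chi=\relu(10\,\mU\phi_\chi-9)$.

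The four nodes in the stencil of $v\in\chi$ have different residues modulo $2$. These residues and the corresponding weights depend only on $\chi$. Restricting $z_{i-1}$ to one residue and upsampling therefore gives, at $v$, a fixed nonzero multiple of the state of one stencil node. Hence there is an affine function $f(v)$ of $(\mU h_{i-1})(v)$ with $z_i=\relu(f)$ on $\chi$. If $K$ is at least ten times the largest absolute value of $f$, then
\[
\relu\big(f+K(\mU\phi_\chi-1)\big)=z_i1_\chi . \qedhere
\]
\end{proof}

\paragraph{Blocking.}
Let $2^t\ge r$. For a field $a_{j+t}$ on $V_{j+t}$, define a field on $V_j$ with $4^t\kappa$ channels by
\[
\tilde a_j(u)=\big(a_{j+t}(2^tu+z)\big)_{z\in\{0,\dots,2^t-1\}^2}.
\]
Then $\mathcal H_{j+t}$ becomes a map $\tilde{\mathcal H}_j$ whose value at $v$ is a linear function of the values in the stencil of $v$. This linear function depends only on $j$ and $\pos(v)$. To check this along one axis, let $x$ lie in block $2u$ and $|x-2y|\le2^t$. Then $2^tu-2^{t-1}\le y<2^t(u+1)$, so $y$ lies in block $u-1$ or $u$. If $x$ lies in block $2u+1$, then likewise $y$ lies in block $u$ or $u+1$.

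\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Choose $t$ with $r\le2^t<2r$. If $t>J$, replace $t$ by $J$, in which case no convolution remains to be simulated. The blocked fields $\tilde a_0,\dots,\tilde a_{J-t}$ are the states of a stencil network of width at most $4r^2\kappa$. In each of the last $t$ levels, a node copies the quarter of its parent's block that belongs to it. This produces $a_J$ at level $J$. By Lemma~\ref{lem:stencil}, we need at most $64(4r^2\kappa+1)\le k-1$ channels.
\end{proof}

\section{Proof of Theorem~\ref{thm:pyramid}}

Put $\delta=\epsilon/20$. Implied constants depend only on $A,\kappa,r,D_0,\epsilon$, and $k$ is large in terms of these. Note that $J=O(\log k)$. Set
\[
P=\lfloor k^{1-\delta}\rfloor,\qquad Q=\lfloor(1-\delta)k^\delta\rfloor,\qquad\text{so that}\qquad (1-2\delta)k\le QP\le(1-\delta)k .
\]
We build a plain network with $QP$ \emph{storage channels}, indexed by a \emph{group} $g\in[Q]$ and a \emph{slot} $m\in[P]$. The remaining channels run a stencil network by Lemma~\ref{lem:stencil}. All discrete information is supplied by the following lemma, proved in Section~\ref{app:table}.

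\begin{lemma}\label{lem:table}
Fix $A,A'$, and $\delta,\xi\in(0,1)$. There is a constant $D$ such that the following holds for large $k$ and $n\le k^A$. For $D\le i\le J$, let $T_i\colon V_i\times[P]\to\{0,1\}^b$ be tables of words of length $b\le A'\log_2k$, each with at most $A'k^2$ nonzero words. Then there is a stencil network of width at most $\xi k$ in which the bits of $T_i(v,\cdot)$ are linear functions of $z_i(v)$, the same for all $v\in V_i$.
\end{lemma}

\paragraph{Step 1: Assigning coefficients to layers.}
Fix $t\ge D_0$ with $2^t\ge r$, and block the pyramid~\eqref{eq:pyramid}. This gives
\[
\tilde a_j=\tilde{\mathcal H}_j\tilde a_{j-1}+\tilde c_j,\qquad 1\le j\le J-t,
\]
with $\tilde\kappa=4^t\kappa$ channels. Let $j_0$ be the largest level with $\tilde\kappa n_{j_0}\le k^2$. Since $n_0\le k$ and $n\ge k^2$, we have $\log_4k-O(1)\le j_0\le J-t$. We restart the recursion at $j_0$: we replace $\tilde c_{j_0}$ by $\tilde a_{j_0}$, and all fields at earlier levels by zero.

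The \emph{items} are all triples $(j_0,u,e)$ with $u\in V_{j_0}$ and $e\in[\tilde\kappa]$, together with the triples $(j,u,e)$, $j>j_0$, in the blocked common support. There are $I\le(1-20\delta)s_k+k^2$ items. Choose $\zeta$ so that the \emph{value} $\tilde c_j(u)_e+\zeta$ of each item is nonnegative for all $c\in\mathcal K$.

Let $L=\lfloor(1-2\delta)\log_4k\rfloor$. For each $j$, divide the items $(j,u,e)$ as evenly as possible among the levels $j-L,\dots,j-1$. An item assigned to level $i$ is \emph{loaded} at the ancestor of $u$ in $V_i$. The number of items loaded at any one level is at most
\begin{equation}\label{eq:load}
I/L+L\le(1-10\delta)k^2 .
\end{equation}
The number loaded at any one node is at most $\tau=\tilde\kappa\sum_{h=1}^L4^h=O(k^{1-2\delta})=o(P)$. No item is loaded before level $j_0-L$, which tends to infinity with $k$.

\paragraph{Step 2: Assigning channels.}
Fix a level $i$. Call $u\in V_{i-1}$ a \emph{source} if an item is loaded at one of its children, and call $u$ the source of that item. A source has at most $4\tau$ items. Within each class $\chi\subset V_{i-1}$, pack the sources greedily into \emph{bins} holding at most $(1-\delta)P$ items. All but one bin of each class hold at least $(1-2\delta)P$ items. If class $\chi$ has $R_\chi$ bins, then~\eqref{eq:load} and $Q^2P^2\ge(1-4\delta)k^2$ give
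\[
\sum_\chi\Big\lceil\frac{R_\chi}{Q^2}\Big\rceil\le\frac{1-10\delta}{(1-2\delta)(1-4\delta)}\,P+128\le P.
\]
We can therefore give the classes disjoint sets of slots, and label the bins by distinct triples $(g,g',m')\in[Q]^2\times[P]$ with $m'$ in the set of the bin's class. Every item in the bin gets the group $g$. Every source $u$ in the bin gets the \emph{address} $\ad(u)=(g',m')$, which is a storage channel at level $i-1$.

After doing this for all levels, we give slots to the items one at a time. An item loaded at $v\in V_i$ must avoid
\begin{itemize}
\item the slots of the other items in its bin,
\item the slots of the other items loaded in $V_i$ within distance $7$ of $v$, and
\item the address slots of the sources in $V_i$ within distance $7$ of $v$.
\end{itemize}
At most $(1-\delta)P+225(\tau+1)<P$ slots are excluded, so a choice exists. Each item now has a storage channel $(g,m)$.

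Say that a node \emph{uses} the channels of the items loaded at it, and also its address if it is a source. At every level, the assignment has two properties.
\begin{itemize}
\item[(P1)] The set $S_m$ of nodes that use a channel with slot $m$ is separated, and each of these nodes has exactly one such use.
\item[(P2)] Distinct items with the same channel have sources with distinct addresses.
\end{itemize}
For (P1), the second and third rules cover every pair of uses that involves an item, and two sources with the same address slot lie in the same class. For (P2), the first rule puts the two items in different bins. These bins have the same $g$, so their pairs $(g',m')$ differ.

\paragraph{Step 3: The tables.}
Write $g_\beta$ for the $\beta$-th binary digit of $g$. At each level, let $S_m^{\ad}\subset S_m$ be the nodes that use slot $m$ for an address. Let $S_{m,\beta,0}$ and $S_{m,\beta,1}$ partition $S_m$ according to digit $\beta$ of the group used. All these sets are separated.

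The \emph{key} of an item $(j,u,e)$ loaded at level $i$ consists of $O(\log k)$ bits $f_{l,p}$ and $f'_{l,e'}$, where $l\le J$, $p\in\{0,1\}^2$, and $e'\in[\tilde\kappa]$. We set $f_{l,p}=1$ exactly when $i<l\le j$ and the ancestor of $u$ at level $l$ has position $p$. Here $u$ counts as its own ancestor. We set $f'_{l,e'}=1$ exactly when $(l,e')=(j,e)$.

The word $T_i(v,m)$ has two parts. The first is the key of the item loaded at $v$ with slot $m$, or zero if there is none. The second lists, in binary, the numbers $\frac{25}4\phi_S(v)$, where $S$ ranges over the sets $S_m^{\ad},S_{m,\beta,0},S_{m,\beta,1}$ of level $i+1$.

Words have $O(\log k)$ bits. Each level has at most $k^2$ items and $k^2$ sources, so by Lemma~\ref{lem:gate} each table has at most $9k^2$ nonzero words. The tables vanish before level $j_0-L-2$, which exceeds any fixed $D$ for large $k$. Lemma~\ref{lem:table}, with $\xi=\delta/100$, therefore supplies all of them. Nothing in Steps 2 and 3 depends on $c\in\mathcal K$.

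\paragraph{Step 4: Storing the values.}
Let $y_i(v)\in\R^{QP}$ be the vector of storage channels at $v\in V_i$. Let $\mathbf e(v)$ be the unit vector of $\ad(v)$ if $v$ is a source, and zero otherwise. By induction on $i$, we choose weights that are continuous in $c$, and constants $\Lambda_i>0$, such that
\begin{itemize}
\item[(a)] $y_i(v)$ vanishes in every channel that $v$ does not use;
\item[(b)] the channel of each item loaded at $v$ holds its value;
\item[(c)] $\|y_i(v)-\Lambda_i\mathbf e(v)\|_1\le\Lambda_i/16$.
\end{itemize}
At a level where no channel is used, including level $0$, take $y_i=0$ and $\Lambda_i=1$.

For the induction step, put $p(v)=(\mU y_{i-1})(v)$. If an item is loaded at $v$, then $\pi v$ is a source, and (c) at level $i-1$ gives
\begin{equation}\label{eq:dominant}
\Big\|\frac{p(v)}{\Lambda_{i-1}}-\frac9{16}\mathbf e(\pi v)\Big\|_1\le\frac7{16}+\frac1{16}=\frac12 .
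\end{equation}
Fix a channel $(g,m)$, and let $v_1,\dots,v_q\in V_i$ be the nodes at which its items are loaded. By (P2), the addresses $\ad(\pi v_1),\dots,\ad(\pi v_q)$ are distinct. Restrict the vectors $p(v_1)/\Lambda_{i-1},\dots,p(v_q)/\Lambda_{i-1}$ to these $q$ coordinates, and take them as the rows of a square matrix. By~\eqref{eq:dominant}, this matrix differs from $\frac9{16}$ times the identity by a matrix with absolute row sums at most $\frac12$. It is therefore invertible.

Hence there is a unique vector $w_{g,m}$, supported on these coordinates, such that each $\langle w_{g,m},p(v_l)\rangle$ is the value of the corresponding item. This vector is continuous in $c$. If $q=0$, take $w_{g,m}=0$. Now define
\begin{equation}\label{eq:store}
y_i(v)_{g,m}=\relu\Big(\langle w_{g,m},p(v)\rangle+\Lambda_i\,(\mU\phi_{S_m^{\ad}})(v)+K_i\sum_\beta\big[(\mU\phi_{S_{m,\beta,g_\beta}})(v)-1\big]\Big).
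\end{equation}
By Step 3, the fields $\phi_S$ here are linear combinations of channels at level $i-1$. Thus~\eqref{eq:store} has the form~\eqref{eq:plain}.

Let $M_i\ge1$ bound $|\langle w_{g,m},p(v)\rangle|$ over all $g,m,v$, and $c\in\mathcal K$. Take $\Lambda_i=16kM_i$ and $K_i=10(M_i+\Lambda_i)$. We evaluate~\eqref{eq:store} using Lemma~\ref{lem:gate} and (P1).

If $v$ does not use $(g,m)$, then all brackets are nonpositive and at least one is at most $-1/10$. This gives (a). If $v$ uses $(g,m)$, then all brackets vanish. The middle term is then $0$ for an item and $\Lambda_i$ for an address. This gives (b), and shows that each entry of $y_i(v)-\Lambda_i\mathbf e(v)$ has absolute value at most $M_i$. There are at most $k$ entries, so (c) follows.

\paragraph{Step 5: Delivering the values.}
For $v'\in V_{i+1}$ put
\[
\rho_m(v')=\frac{16}9\sum_g(\mU y_i)(v')_{g,m}.
\]
This is a permitted input in Lemma~\ref{lem:stencil}. If an item with slot $m$ is loaded at $\pi v'$, then $\rho_m(v')$ is its value. Indeed, by (P1) and (a), no other channel with slot $m$ is nonzero in the stencil of $v'$.

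For each pair $(i,m)$, every node of $V_i$ passes the key part of its word $T_i(\cdot,m)$ to all its descendants. A node $v'$ at a level $l>i$ uses this key to compute
\begin{align*}
X_l(v')&=\relu\big(X_{l-1}(\pi v')-K(1-f_{l,\pos(v')})\big),\\
Y_{l,e}(v')&=\relu\big(X_{l-1}(\pi v')-K(2-f_{l,\pos(v')}-f'_{l,e})\big),\qquad e\in[\tilde\kappa].
\end{align*}
For $l=i+1$, the term $X_i(\pi v')$ stands for $\rho_m(v')$. The constant $K\ge1$ bounds $\rho_m$ for all $c\in\mathcal K$.

A zero key makes all these units vanish. Otherwise, $X$ carries the value of the item $(j,u,e)$ along the path to $u$, and is zero off this path. Consequently, $Y_{l,e}(v')$ is the value of $(l,v',e)$ if this is an item loaded at level $i$ with slot $m$, and is zero otherwise.

Let $Y'$ be a second copy of this computation, started with $1$ in place of $\rho_m$. Summing $Y_{l,e}(v')-\zeta Y'_{l,e}(v')$ over all pairs $(i,m)$ gives $\tilde c_l(v')_e$. So $\tilde c_l(v')$ is a linear function of the state at $v'$. This step needs width $O(JP\log k)=o(k)$.

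\paragraph{Step 6: Synthesis.}
At each level $j\le J-t$, store the positive and negative parts of $\tilde{\mathcal H}_j\tilde a_{j-1}$. By induction and the blocking argument of Appendix~\ref{app:tools}, this is a stencil computation, and $\tilde a_j(v)$ is a linear function of the state at $v$.

At level $J-t$, each node thus holds $a_J$ at its $4^t$ descendant pixels. In the remaining $t\ge D_0$ levels, apply $\Phi$ to these vectors, one hidden layer per level. Each node keeps only the quarter of its parent's data that belongs to it. Unused levels and the final layer copy the result. This needs width $O(\sqrt k)$ and produces $\Phi(a_J(v))$ at each pixel $v$.

The total number of channels is at most
\[
(1-\delta)k+64\big(\delta k/100+o(k)\big)\le k-1 .
\]
All activations are continuous on the compact set $\mathcal K$. The constants in Lemma~\ref{lem:stencil} can therefore be chosen, level by level, independently of $c$. The only weights of the plain network that depend on $c$ are the $w_{g,m}$, and these are continuous. Converting the plain network to a decoder completes the proof. \qed

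\subsection{Proof of Lemma~\ref{lem:table}}
\label{app:table}

We first prove a statement about ordinary ReLU networks.

\medskip
\noindent\emph{Claim.} There is a constant $D$ with the following property for large $k$. Let $T(x,m)\in\{0,1\}^b$ be indexed by integers $0\le x\le k^A$ and $1\le m\le k^{1-\delta/2}$, with at most $A'k^2$ nonzero words. Then a ReLU network with $D-1$ hidden layers computes $x\mapsto T(x,\cdot)$. Its first three hidden layers have at most $\xi k/4$ units each, and the others have at most $k^{1-\delta/8}$.

\paragraph{Encoding.}
Let $q$ be the power of two in $[k^{\delta/8},2k^{\delta/8})$. Let $R=q^\lambda$ be the least power of $q$ that is at least $2k^{1-\delta/2}$. Then $\lambda=O(1)$ and $Rq=O(k^{1-\delta/4})$.

Make one \emph{record} for each nonzero word, and sort the records by $x$. Cut the list greedily into \emph{pages} of at most $R$ records, without separating records that have the same $x$. Every page but the last has at least $R/2$ records. Adding empty pages, we may assume that there are $Z=\lceil2A'k^2/R\rceil+1$ pages, corresponding to consecutive intervals of integers. Pad each page with zero records so that it has $R$ places.

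For each $x$, choose a permutation of $[R]$ that moves each record of $x$ from its place in the page to its index $m$. Identify $[R]$ with $[q]^\lambda$. Every permutation of $[q]^\lambda$ is a composition of $2\lambda-1$ permutations that change only digit $1,2,\dots,\lambda,\dots,2,1$, respectively~\cite{Ben65}. We recall the reason. Joining the last $\lambda-1$ digits of each element to those of its image gives a $q$-regular bipartite multigraph. By K\"onig's theorem, it has a proper edge coloring with $q$ colors. Change the first digit of each element to its color, permute within each color by induction, and then set the first digit to its final value.

A record stores $x$, its word, and the $2\lambda-1$ new digits along its route. This takes $b'=O(\log k)$ bits. For a constant $E$ to be chosen, write each page as $p=\lceil Rb'/(E\log_2q)\rceil$ integers with $E$ digits in base $q$. For large $k$ we have $Zp=O(k^2/E)$, with an implied constant independent of $E$.

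\paragraph{Fetching the page.}
For integers $x,\theta$, we have $1_{\{x\ge\theta\}}=\relu(x-\theta+1)-\relu(x-\theta)$. Group the pages into \emph{chapters} of $Z'=\lceil\sqrt{Z/p}\rceil$ consecutive pages. The first layer computes these step functions at the chapter boundaries. Any function of the chapter that contains $x$ is then affine in this layer.

The second layer copies the $Z'p$ integers of that chapter, and computes the step functions at its page boundaries. The third layer keeps only the page that contains $x$, by applying $\relu(y-q^E(1-\iota))$ to each integer $y$, where $\iota$ is the indicator of its page. Summing over the pages of the chapter gives the $p$ desired integers. We also carry $x$ through all layers.

These three layers have $O(\sqrt{Zp}+p)=O(k/\sqrt E)+o(k)$ units. Fix $E$ so that this is at most $\xi k/4$.

\paragraph{Decoding the page.}
Given an integer $y\in[0,q^e)$, one layer with $O(q)$ units computes $y$ and all $1_{\{y\ge aq^{e-1}\}}$, $0\le a<q$. The bits of the leading digit of $y$ and the remainder are affine in this layer. Thus $E$ layers extract all bits of the page.

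Two more layers erase the records that belong to other inputs. For a record that stores $x'$, the first computes $\relu(\pm(x-x'))$, and the second replaces each bit $z$ by $\relu(z-|x-x'|)$.

Each routing stage takes one layer. For each place, each digit value $a$, and each bit $z$ of the record at that place, compute $\relu(z-\Delta_a)$. Here $\Delta_a$ is the Hamming distance between $a$ and the record's next routing digit, which is affine in the bits of the record. Add the result to the place obtained by changing the relevant digit to $a$. The surviving records follow a permutation and never collide, and zero records contribute nothing. After the last stage, the word at place $m$ is $T(x,m)$.

The number of decoding layers is bounded by a constant, and each has $O(Rq\log k)\le k^{1-\delta/8}$ units. Padding with copying layers gives a fixed depth $D-1$ and proves the claim.

\paragraph{Running the networks along the levels.}
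Number the nodes of $V_0$ from $0$ to $n_0-1$. Give each later node four times the number of its parent plus its position, read as an integer from $0$ to $3$. One unit maintains this number, which identifies a node within its level and is less than $k^A$.

Fix $i\ge D$. For $u\in V_{i-D}$, concatenate the rows $T_i(v,\cdot)$ of its $4^D$ descendants $v$. The concatenated row has $4^DP\le k^{1-\delta/2}$ words, so the claim applies with $x$ the number of $u$. Run the resulting network over the levels $i-D+1,\dots,i-1$, with each node reading its parent.

Another $4^D$ units keep the indicators of the location of the current node below $u$. At level $i$, the units $\relu(\text{bit}+\text{indicator}-1)$ keep the row of $v$ and erase the others. Summing over the rows gives $T_i(v,\cdot)$.

At any level, at most $D$ of these computations are in progress, and at most three are in their first three layers. The total width is at most $3\xi k/4+o(k)\le\xi k$. \qed

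\section{Proofs of Theorem~\ref{thm:wavelet} and Corollary~\ref{cor:par}}

We first show that a small network can undo the sigmoid.

\begin{lemma}\label{lem:sigmoid}
For each fixed $a>0$ and large $k$, there is a ReLU network $\Psi\colon\R\to\R$ of depth $O(1)$ and width $O(k^{1/4}\log k)$ such that $|\sig(\Psi(z))-\clip(z)|\le k^{-a}$ for all $z\in\R$.
\end{lemma}

\begin{proof}
We use the following case of~\cite[Thm.~1.1]{LSYZ21}. For a fixed integer $p\ge1$ and any integer $W\ge2$, every $f\in C^p([0,1])$ is uniformly within $O(\|f\|_{C^p}W^{-2p})$ of a ReLU network of width $O(W\log W)$ and depth $O(1)$.

Let $\lambda=k^{1/8}$ and $W=\lceil k^{1/4}\rceil$. The logarithm on $[1/\lambda,1]$, reparameterized affinely over $[0,1]$, has $C^p$ norm $O(\lambda^p)$. It can therefore be approximated within $O(k^{-3p/8})$. Write $[z]_b$ for the projection of $z$ onto $[b,1]$, which takes two ReLUs. For a fixed integer $m$ and $b=\lambda^{-m}$,
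\[
\log[z]_b=\sum_{i=0}^{m-1}\log[\lambda^iz]_{1/\lambda}.
\]
Hence a network $\Psi$ of the stated size is within $O(k^{-3p/8})$ of $\log[z]_b-\log[1-z]_b$. The sigmoid of this difference is $[z]_b/([z]_b+[1-z]_b)$, which is within $b$ of $\clip(z)$. Since the sigmoid is $1$-Lipschitz, it suffices to take $m$ and $p$ large in terms of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wavelet}]
Wavelet synthesis is a pyramid with $\kappa=4$. The first channel holds the scaling coefficients and the other three hold the detail coefficients. The operator $\mathcal H_j$ applies one synthesis step and writes to the first channel. Basis elements coarser than $V_0$ are absorbed into $c_0$, and every other basis element corresponds to one entry of $c$. The coefficients $c$ depend linearly on $y\in E$.

Apply Theorem~\ref{thm:pyramid} with $\Phi(z)=z_1$ to get $\mC$. To get $\mC'$, apply it with $\Phi(z)=\Psi(z_1)$, where $\Psi$ is given by Lemma~\ref{lem:sigmoid} with $a=11A$. The error is at most $n^{-11}$ at each pixel.
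\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
We have $k^2\le N\le n\le\rho N=O(k^2\log n)$, so $n=k^{2+o(1)}$. Therefore $d=1+\log_4(n/n_0)=(1+o(1))\log_4k$ and $N=(1+o(1))s_k$. Apply Theorem~\ref{thm:wavelet}, with $A=3$ and $\epsilon/2$, to a best approximation $y$ of $x$ by at most $(1-\epsilon)N$ basis elements. For $x\in[0,1]^n$, clipping $y$ does not increase its distance to $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}

Let $s=\lceil(1+\epsilon)s_k\rceil$. There are three finest-scale wavelets for each node of $V_{J-1}$. Since $n\ge3s_k$, this grid contains a square of side $\lceil\sqrt{s/3}\rceil$ when $k$ is large. Choose $s$ of the wavelets attached to that square. Their span $E$ has dimension $s$, and is supported in a periodic square $X\subset V_J$ of side $O(\sqrt{s_k})$.

Write the decoder as a plain network, and let $H=\min\{J,\lceil\log_4(k\log k)\rceil\}$. The stencils of a square of side $w$ lie in a square of side at most $w/2+3$. So if $H<J$, the output on $X$ depends on only $O(s_k/4^H+1)=O(k)$ nodes of level $J-H$. If $H=J$, it depends on at most $n_0\le k$ nodes of that level.

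Let $\vartheta(\mC)\in\R^p$ list the activations at these nodes and the entries of the last $H+2$ affine maps. Then
\[
p\le(H+2)(k^2+k)+O(k^2)\le s_k+O(k^2\log\log k)<s .
\]
The map $\vartheta$ is continuous, and $F(\mC)|_X=\Gamma(\vartheta(\mC))$ for a fixed semialgebraic map $\Gamma\colon\R^p\to\R^X$.

The closure of $\Gamma(\R^p)$ is semialgebraic of dimension at most $p$. It therefore meets the $s$-dimensional space $E|_X$ in a null set. This proves (a).

For (b), the set $\{y\in E:\|y\|_\infty=\frac12\}$ is a symmetric sphere of dimension $s-1\ge p$. By the Borsuk--Ulam theorem, it contains a $y$ with $\vartheta(\mC(y))=\vartheta(\mC(-y))$. The outputs $G(\mC(\pm y))$ then agree on $X$. The targets $\frac12\pm y$ differ by $1$ at some pixel of $X$, so one of the two errors is at least $\frac12$. \qed

\section{Proof of Theorem~\ref{thm:cartoon}}

\paragraph{Upper bound.}
Associate with $v\in V_j$ the square $(v+[0,1)^2)/\ell_j$. The function $\varphi$ is Lipschitz, so the area condition shows that, for $\gamma\ge0$,
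\begin{equation}\label{eq:squares}
\text{at most } O(\gamma\ell_j^2+\ell_j) \text{ squares of level $j$ meet } \{|\varphi|\le\gamma\}.
\end{equation}

Represent a polynomial of degree less than $\alpha$ at a node by its coefficients about the corner $v/\ell_j$. Re-expanding it about the corner of a child is a linear map that depends only on the level and the position of the child. Thus a piecewise polynomial on a quadtree partition is a pyramid of radius $1$, with $O(1)$ channels and $O(1)$ coefficients per leaf. Its value at a pixel is the constant coefficient at level $J$.

Let $s=c_1s_k$ for a small constant $c_1>0$. Approximate $f_1$ and $f_2$ by their Taylor polynomials on the squares of the last level $j\le J$ with $n_j\le s$. The resulting functions $p_1,p_2$ have error $O(s^{-\alpha/2})$ at the pixels. If $j=J$, this error is zero.

For $\varphi$, start from $V_0$ and subdivide every square that meets $\{\varphi=0\}$, down to the last level $j_1\le J$ with $\ell_{j_1}\le s$. By~\eqref{eq:squares}, the partition has $O(s)$ leaves. On a leaf that misses $\{\varphi=0\}$, let $p_3=\pm1$ be the sign of $\varphi$. On the other leaves, let $p_3$ be the Taylor polynomial of $\varphi$. Its error at the pixels is at most $\gamma=c_2s^{-\alpha}\le1$, for a constant $c_2>0$.

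Together, $p_1,p_2,p_3$ form a pyramid with $O(s)$ coefficients. This is at most $s_k/2$ if $c_1$ is small enough. Apply Theorem~\ref{thm:pyramid} with
\[
\Phi=\Psi\big(\relu(p_1-2+2\omega)+\relu(p_2-2\omega)\big),\qquad \omega=\clip(p_3/\gamma),
\]
where $\Psi$ is given by Lemma~\ref{lem:sigmoid} with $a=A$.

At pixels with $\varphi>2\gamma$ we have $\omega=1$, and at pixels with $\varphi<-2\gamma$ we have $\omega=0$. Since $p_1,p_2\le2$ at the pixels, the error of $G$ at all of these is $O(s^{-\alpha/2}+1/n)$. By~\eqref{eq:squares}, the remaining pixels form a fraction $O(\gamma+n^{-1/2})$, and the error there is at most $1$. The mean squared error is thus $O(s^{-\alpha}+n^{-1/2})$. Finally, $N=O(s)$ because $n\le k^A$.

\paragraph{Lower bound.}
Let $\ell=\sqrt n$, and let $m$ be the power of two in $[2N,4N)$. Then $2m$ divides $\ell$. Let $Y\subset\R^\ell$ be the univariate scaling space of dimension $m$, or $\{0\}$ if the decomposition stops at a finer level. Every basis element lies either in $Y\otimes Y$, or at a level with at least $m$ translates along each axis.

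Cut the $\ell$ coordinates into $2m$ equal intervals. Their indicators are orthogonal, with squared norm $\ell/(2m)$. Since $\dim Y\le m$, one of them has squared distance at least $\ell/(4m)$ from $Y$. This indicator is a difference of two step functions $1_{\{\cdot\ge\theta\}}$. So one step function $f$ has squared distance at least $\ell/(16m)$ from $Y$.

The image $x=f\otimes1$ is a cartoon, and its squared distance from $Y\otimes Y$ is at least $n/(16m)$. Since $x$ is constant along the second axis, its coefficients outside $Y\otimes Y$ split into sets of at least $m$ equal values. Keeping $N\le m/2$ coefficients discards at least half the energy of each set. Hence $e_N(x)^2\ge n/(32m)\ge n/(128N)$. \qed

\section{Proof of Proposition~\ref{prop:denoise}}

We use the following bound~\cite[Lem.~17]{BHLM19}. If $f_1,\dots,f_m$ are polynomials of degree at most $\Delta$ in $p\le m$ variables, then the vector $(1_{\{f_i>0\}})_{i\le m}$ takes at most $2(2em\Delta/p)^p$ values.

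Write the decoder as a plain network with input $\mB_0$ and $p=O(N)$ parameters. Once the signs of the pre-activations in earlier layers are fixed, the at most $nk\le n^2$ pre-activations of a layer are polynomials of degree at most $d+1$ in these parameters. Once all these signs are fixed, so are the quantities $F(v)-\sig^{-1}(j/n)$, for $v\in V_J$ and $1\le j<n$.

Applying the bound $d+1$ times, with $m=n^2$, shows that there are $\exp(O(Nd\log n))$ joint sign patterns. Two outputs $G(\mC)$ with the same pattern differ by at most $1/n$ at each pixel. Since $d\le\log n$, the range of $G$ has an $n^{-1/2}$-net $\mathcal M$ in $\ell_2$ with $\log|\mathcal M|=O(N\log^2n)$.

Let $u=\sigma\sqrt{2\log(4n|\mathcal M|)}$. By Gaussian tail bounds and a union bound, with probability at least $1-1/n$ we have $\|\eta\|_2\le2\sigma\sqrt n$ and $|\langle\eta,z-x\rangle|\le u\|z-x\|_2$ for all $z\in\mathcal M$. On this event, every $z$ in the range of $G$ satisfies
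\[
|\langle\eta,z-x\rangle|\le u\|z-x\|_2+3u .
\]
Put $a=\|G(\hat\mC)-x\|_2$ and $b=\|G(\mC)-x\|_2$. Expanding $\mathcal L(\hat\mC)\le\mathcal L(\mC)$ gives $a^2\le b^2+2u(a+b)+12u$, that is, $(a-u)^2\le(b+u)^2+12u$. Therefore $a\le b+2u+\sqrt{12u}\le b+3u+3$. \qed

\end{document}
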